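# A SHORT PROOF OF JENNRICH'S UNIQUENESS THEOREM FOR THE PARAFAC MODEL

Claude

*Autonomous unpublished manuscript*

## ACKNOWLEDGEMENTS

Neither theorem in this article is new. The first is due to Robert Jennrich and appeared in Harshman (1970); the second goes back to Harshman (1972). The proof borrows devices from Kruskal (1977), Lovitz and Petrov (2023), and others, as detailed in Section V.

## ABSTRACT

Jennrich's theorem states that if a three-way array has an exact $L$-factor representation whose three loading matrices have rank $L$, then every other $L$-factor representation differs from it only in order and scale. A two-step proof is given, valid over any field. One mode is weighted so as to remove all but one factor of the second representation, and another mode so as to remove all but one factor of the first. The surviving columns of the third mode must then be proportional, and a count completes the argument.

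The proof needs no preliminary result on the ranks or column spaces of the second representation, no change of basis, no eigenvalues, and no lemma identifying the rank-one matrices in a linear span. A short addition covers the case in which two loading matrices have rank $L$ and the remaining one has non-zero, pairwise non-proportional columns.

## CONTENTS

I. Introduction: The Search for a Direct Proof of Uniqueness

II. The Principle of Crossed Weights

III. The Uniqueness Theorem and Its Proof

IV. Generalization to a Mode of Lower Rank

V. The Proof in Relation to Other Uniqueness Proofs

References

## I. INTRODUCTION: THE SEARCH FOR A DIRECT PROOF OF UNIQUENESS

A set of factors may reproduce the data without being determined by them. For a two-way table this is the usual situation, since the factors can be rotated with no loss of fit. The case for the three-mode model of Harshman (1970),

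$$(1)\qquad x_{ijk}=\sum_{l=1}^{L}O_{il}P_{jl}T_{kl},$$

rests on the disappearance of this freedom. Here $O$, $P$, and $T$ are the $I\times L$, $J\times L$, and $K\times L$ matrices of loadings for occasions, persons, and tests. Jennrich showed that when all three have rank $L$, the data determine the $L$ factors apart from order and scale (Harshman, 1970, Section V).

### Where Does the Difficulty Lie?

The hypothesis concerns only one solution. A rival solution $O'$, $P'$, $T'$ is known to have $L$ factors and to fit the same data, but its columns might be dependent, or zero, or outside the original column spaces. A proof must exclude these possibilities as well as rotations.

### Traditional Approaches

The familiar short proofs treat these as two separate tasks. They first show that the rival columns, in one or more modes, form another basis of the original column space. They then show that the change of basis can only permute and rescale. For the second task Jennrich uses an identity among three transformation matrices. Others use simultaneous diagonalization (Leurgans, Ross, and Abel, 1993; Rhodes, 2010), or determine which combinations of the matrices formed from corresponding columns of $O$ and $P$ have rank one (Elby and Bub, 1994; Kirkpatrick, 2001; Koiran and Oliveira, 2025).

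Both tasks are replaced below by a single equation, which identifies a column of the rival solution outright.

## II. THE PRINCIPLE OF CROSSED WEIGHTS

Entries may come from any field. Write $O_l$, $P_l$, $T_l$ for the $l$th columns of $O$, $P$, $T$, and $\otimes$ for the outer product. Two solutions fit the same data when

$$(2)\qquad \sum_{l=1}^{L}O_l\otimes P_l\otimes T_l=\sum_{l=1}^{L}O'_l\otimes P'_l\otimes T'_l .$$

Let $f$ and $g$ be row vectors of weights. Multiplying entry $(i,j,k)$ of (2) by $f_ig_j$ and summing over $i$ and $j$ gives

$$(3)\qquad \sum_{l}(fO_l)(gP_l)\,T_l=\sum_{l}(fO'_l)(gP'_l)\,T'_l .$$

A term drops out as soon as *either* set of weights annihilates it. The two sets can therefore be chosen from *different* solutions: $f$ to leave one term on the right, and $g$ to leave one term on the left. With two-way data this would use up both modes and leave an equation between numbers. With three-way data it leaves an equation between columns of loadings.

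Two elementary facts supply the weights. First, the span of $L-1$ vectors cannot contain $L$ independent vectors. Second, if a vector lies outside the span of some others, there is a row vector whose product is 1 with that vector and 0 with the others.

## III. THE UNIQUENESS THEOREM AND ITS PROOF

**Theorem 1** (Jennrich): *Suppose that (2) holds and that $O$, $P$, $T$ each have rank $L$. Then*

$$(4)\qquad O'=ORD_1,\qquad P'=PRD_2,\qquad T'=TRD_3$$

*for a permutation matrix $R$ and diagonal matrices $D_1$, $D_2$, $D_3$ whose product is the identity.*

**Proof:** *Step 1: each column of $T'$ is a multiple of a column of $T$.* Fix $m$. Since $O$ has rank $L$, some column $O_r$ lies outside the span of the $L-1$ columns $O'_l$ with $l\ne m$. Choose one such $r=r(m)$, and take $f$ with

$$fO_r=1,\qquad fO'_l=0\quad(l\ne m).$$

Since $P$ has rank $L$, we can take $g$ with

$$gP_r=1,\qquad gP_l=0\quad(l\ne r).$$

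Equation (3) now reads

$$(5)\qquad T_r=(fO'_m)(gP'_m)\,T'_m .$$

As $T_r\ne0$, it follows that $T'_m=c_mT_{r(m)}$ for some scalar $c_m$.

*Step 2: counting.* Substitute these expressions in (2). The columns of $T$ are independent, so their coefficients on the two sides agree:

$$(6)\qquad O_s\otimes P_s=\sum_{m:\;r(m)=s}c_m\,O'_m\otimes P'_m\qquad(s=1,\dots,L).$$

No left side is zero, so none of these $L$ sums is empty. They have $L$ terms among them, so each has exactly one. Thus $m\mapsto r(m)$ is a permutation, and

$$O_{r(m)}\otimes P_{r(m)}=c_m\,O'_m\otimes P'_m .$$

A non-zero column and a non-zero row of this matrix give $O'_m=a_mO_{r(m)}$ and $P'_m=b_mP_{r(m)}$, and hence $a_mb_mc_m=1$. This is (4), with the ones of $R$ in the positions $(r(m),m)$ and with $a_m$, $b_m$, $c_m$ on the three diagonals. ∎

Each rank hypothesis has its own job: that on $O$ provides $f$, that on $P$ provides $g$, and that on $T$ provides (6).

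No exact solution can have fewer than $L$ factors. Such a solution could be padded with zero columns to satisfy (2), whereas (5) shows that no column of $T'$ is zero.

## IV. GENERALIZATION TO A MODE OF LOWER RANK

Jennrich's name is now often attached to a stronger statement, in which one mode need not have full rank (Harshman, 1972; Leurgans, Ross, and Abel, 1993; Rhodes, 2010, Corollary 2). Only the choice of $g$ needs to be reconsidered. By symmetry, the exceptional mode may be taken to be the second.

**Theorem 2:** *Suppose that (2) holds, that $O$ and $T$ have rank $L$, and that the columns of $P$ are non-zero with no two proportional. Then the conclusion of Theorem 1 holds.*

**Proof:** Fix $m$ and choose $r$ and $f$ as before. For each $l$, take a row vector $h_l$ with $h_lT_l=1$ and $h_lT_s=0$ for $s\ne l$. Weighting the first and third modes of (2) by $f$ and $h_l$ gives

$$(7)\qquad (fO_l)\,P_l=(fO'_m)(h_lT'_m)\,P'_m .$$

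For $l=r$ the left side is $P_r\neq0$, so $P'_m$ is a multiple of $P_r$. For $l\ne r$ the vector $(fO_l)P_l$ is therefore a multiple of $P_r$, which forces $fO_l=0$. Hence any $g$ with $gP_r=1$ reduces (3) to (5). The rest of the earlier proof uses only that the columns of $T$ are independent and that those of $O$ and $P$ are non-zero, so it applies unchanged. ∎

The reasoning from (7) is essentially Lemma A of Kirkpatrick (2001). It is used only for this extension.

## V. THE PROOF IN RELATION TO OTHER UNIQUENESS PROOFS

### Jennrich's Proof

The original proof starts from the equality of the column spaces in all three modes, which it leaves to the reader. It introduces three transformation matrices, derives a triple-product identity among them, cancels one by its non-singularity, and compares the positions of the non-zero entries in all three. None of these steps occurs in Section III.

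### Proofs by Diagonalization

The version in Rhodes (2010, Lemma 1 and Corollary 2) is representative. One finds a combination of slices of rank $L$, deduces that two rival loading matrices have full rank, inverts the combination, and compares simultaneous eigenspaces. This approach has the merit of yielding an algorithm, which the present proof does not, but it requires considerably more apparatus.

### Proofs by Rank-One Matrices

The shortest earlier argument known to me, and the closest to this one, is Kirkpatrick's (2001, Appendix) simplification of Elby and Bub (1994). Its statement places independence hypotheses on both solutions. Koiran and Oliveira (2025, Appendix B) prove Jennrich's theorem from the same central fact about rank-one matrices. Adapted economically to Theorem 1, this route has four parts:

(a) Show that every $T_s$ lies in the span of the $T'_m$, and conclude that the $T'_m$ form a basis of the column space of $T$.

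(b) Change basis and compare coefficients, expressing each $O'_m\otimes P'_m$ as a combination of the $O_s\otimes P_s$.

(c) Prove that a combination with two or more non-zero coefficients is not an outer product.

(d) Deduce that the change of basis is a scaled permutation, and read off the loadings.

Step 2 of Section III corresponds to (b) and (d), without the change of basis. The two lemmas (a) and (c) have given way to the one equation (5). Nor are they proved along the way. Step 1 makes no claim that the rival columns are independent, and it never determines how many of the numbers $fO_l$ are non-zero, because $g$ removes the unwanted terms whatever their coefficients.

**TABLE 1. Auxiliary Steps in Proofs of Theorem 1**

| Proof | Modes in which column spaces are first shown equal | Further step used to exclude rotation |
|---|---|---|
| Jennrich | three | triple-product identity and its zero pattern |
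| Diagonalization | two | matrix inversion and simultaneous eigenspaces |
| Rank-one matrices | one | lemma (c) |
| Section III | none | none beyond equation (5) |

### Kruskal's Theorem and the Sources of the Method

For $L\ge2$, both theorems are special cases of the theorem of Kruskal (1977). Later proofs of that result include Landsberg (2009), Rhodes (2010), Lovitz and Petrov (2023), Bhargava, Schulman, and Sivan (2026), and Taveira Blomenhofer and Lovitz (2026). They establish much more and are correspondingly longer. In particular, Harshman's recovery of ten factors from an $8\times8\times8$ array lies outside the scope of the present article.

Three ingredients of Section III have precedents in this literature. Choosing weights that annihilate columns of the rival solution is basic to Kruskal's argument, where it is followed by a rank estimate and his permutation lemma. Dividing the work of annihilation between two modes appears in the proof of the splitting theorem of Lovitz and Petrov (Claim 8 of the arXiv version). And it is well known that uniqueness in one mode of full column rank extends to the whole solution, as in Step 2 (see Jiang and Sidiropoulos, 2004; Domanov and De Lathauwer, 2013, Section 5.1).

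The contribution claimed here is the arrangement, which I have not seen elsewhere: take $f$ from one solution and $g$ from the other, and read the result in the remaining mode. The earlier proofs were already short, and simplicity is partly a matter of judgment. The specific saving is the one recorded in Table 1.

## References

- Bhargava, V., Schulman, L. J. and Sivan, S. An algorithmic proof of Kruskal's tensor decomposition theorem. *ICALP 2026*, LIPIcs 374, Article 31.
- Domanov, I. and De Lathauwer, L. On the uniqueness of the canonical polyadic decomposition of third-order tensors, Part I. *SIAM Journal on Matrix Analysis and Applications*, 2013, 34, 855-875. (arXiv:1301.4602.)
- Elby, A. and Bub, J. Triorthogonal uniqueness theorem and its relevance to the interpretation of quantum mechanics. *Physical Review A*, 1994, 49, 4213-4216.
- Harshman, R. A. Foundations of the PARAFAC procedure: models and conditions for an "explanatory" multimodal factor analysis. *UCLA Working Papers in Phonetics*, 1970, 16, 1-84.
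- Harshman, R. A. Determination and proof of minimum uniqueness conditions for PARAFAC1. *UCLA Working Papers in Phonetics*, 1972, 22, 111-117.
- Jiang, T. and Sidiropoulos, N. D. Kruskal's permutation lemma and the identification of CANDECOMP/PARAFAC and bilinear models with constant modulus constraints. *IEEE Transactions on Signal Processing*, 2004, 52, 2625-2636.
- Kirkpatrick, K. A. Uniqueness of a convex sum of products of projectors. arXiv:quant-ph/0104093, 2001.
- Koiran, P. and Oliveira, R. Tensor decomposition beyond uniqueness, with an application to the minrank problem. arXiv:2510.26587, 2025.
- Kruskal, J. B. Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications*, 1977, 18, 95-138.
- Landsberg, J. M. Kruskal's theorem. arXiv:0902.0543, 2009.
- Leurgans, S. E., Ross, R. T. and Abel, R. B. A decomposition for three-way arrays. *SIAM Journal on Matrix Analysis and Applications*, 1993, 14, 1064-1083.
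- Lovitz, B. and Petrov, F. A generalization of Kruskal's theorem on tensor decomposition. *Forum of Mathematics, Sigma*, 2023, 11, e27. (arXiv:2103.15633.)
- Rhodes, J. A. A concise proof of Kruskal's theorem on tensor decomposition. *Linear Algebra and its Applications*, 2010, 432, 1818-1824. (arXiv:0901.1796.)
- Taveira Blomenhofer, A. and Lovitz, B. Border rank=rank for Kruskal tensors and a Kruskal's theorem for skew decompositions. arXiv:2608.21562, 2026.
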